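# Exact Distribution of the Partial Busy Period for Multi-Server Queues with Hyperexponential Service or Matrix-Exponential Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral formula for the partial busy period of the M/M/$c$ queue is extended to hyperexponential inter-arrival and service times, for any number of possibly unequal servers and any traffic intensity. These queues are in general not reversible. Nevertheless, the density is a finite sum of pole terms plus an explicit integral over a real interval, taken as a finite part where necessary. For Poisson arrivals and any number of identical phase-type servers, such a formula holds at every traffic intensity if and only if service is hyperexponential. With two or more servers, the density need not be a mixture of exponentials. For exponential servers, the finite sum of Marcum Q-functions is extended to unequal service rates, all traffic intensities and every inter-arrival density with rational Laplace transform, by means of a generalization of the Q-function.

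*MSC:* 60K25, 90B22.

## 1. Introduction

A queue with several servers has two kinds of busy period (BP). A full BP lasts as long as no server is idle. A partial BP runs from an arrival at an empty system until the system is empty again. Only the partial BP is considered here. We write $N$ for the number of servers, $P(t)$ for the probability density function (PDF) of the BP $T_{\rm bp}$, and $\phi(s)=\mathbb E\,e^{-sT_{\rm bp}}$ for its moment generating function (MGF). The PDF is defective if the queue is overloaded.

Zuk and Kirszenblat [18] found two exact forms of $P(t)$ for the M/M/$N$ queue with traffic intensity at most one. The first consists of finitely many exponentials and an integral over a real cut. The second evaluates that integral as a finite sum of Marcum Q-functions. Both assume Poisson arrivals and a single service rate. We extend both forms, and determine how far the first can be extended.

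- Theorem 1 gives the cut-and-pole form for hyperexponential inter-arrival and service times, unequal servers and all traffic intensities. It therefore allows customer classes with different service rates.
- Theorem 2 is a converse for every $N$. With Poisson arrivals and identical servers, the form fails in light traffic for every other phase-type service law.
- Theorem 3 shows, for every $N\ge2$, that two service rates can destroy the positivity of the spectral weights.
- Theorem 4 gives a finite sum of Marcum-type functions for unequal exponential servers, any inter-arrival density with rational Laplace transform, and all traffic intensities.

Karlin and McGregor [8] introduced the spectral approach to the M/M/$N$ queue, and Artalejo and López-Herrero [1] computed the moments of its BP. Keilson [9] showed that the BP of a single server with Poisson arrivals and hyperexponential service is an exponential mixture. Together with [18], this is the closest predecessor of Theorem 1. Szekli [16] proved the corresponding property of waiting times for several servers. By Theorem 3, the BP does not share it.

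Other work on non-exponential multi-server queues concerns transforms or the steady state. De Smit [4] found the BP transform for GI/M/$N$, and Wiens [17] analysed the BP equations for M/G/2 with mixed Erlang service. The method of Neuts [14] gives the transform for phase-type models in the right half-plane. The product vectors of Section 3.3 are familiar from the waiting-time analyses of de Smit [5] and Bertsimas [2]. We know of no earlier real spectral formula for the BP of a multi-server queue with hyperexponential service.

The idea of sorting the roots of a matrix polynomial by half-plane, with a sign rule for real roots, is taken from the theory of self-adjoint quadratic pencils [11, 12]. Real spectra of non-self-adjoint Toeplitz matrices are studied in [6, 15]. The use of a Lévy process in Section 6 resembles the treatment of ruin times by Borovkov and Dickson [3].

## 2. Motivation

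The application described in [18] is an emergency department with several classes of patient, and its authors identify a common mean treatment time as the main restriction of their model. Suppose instead that classes are drawn independently and that treatment is exponential, with a rate that depends on the class and the server. If waiting patients are admitted without regard to class, their classes need not be revealed until admission. Each server then has hyperexponential service times.

The method of [18] makes the generator symmetric by a diagonal similarity transformation. That is no longer possible, because a departure can change the class in service and no single arrival reverses this change. What survives is the symmetry of each block of the generator separately, and this turns out to be enough.

Section 3 derives the spectral formula, and Section 4 establishes its limits. Section 5 expresses the MGF for exponential servers as a rational function of one variable, which Section 6 inverts. Section 7 concludes.

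## 3. Spectral Method

Label the servers $j=1,\dots,N$ and the renewal arrival stream $j=0$. The inter-arrival and service times have Laplace transforms

$$\beta_j(\theta)=\sum_{i=1}^{k_j}\frac{p_{ji}\mu_{ji}}{\mu_{ji}+\theta},\tag{1}$$

where $p_j=(p_{ji})_i$ is a positive probability vector and $\mu_j=(\mu_{ji})_i$ is a vector of distinct positive rates. The index $i$ is called the phase. A server that finishes while customers are waiting restarts at once, with a phase drawn from $p_j$. An arrival who finds idle servers enters service at once. In that case the server and its initial phase may be chosen by any randomized rule depending only on the current state.

Let level $q\ge0$ consist of the $n=k_0k_1\cdots k_N$ states in which all servers are busy and $q$ customers wait. Identify vectors on a level with $\bigotimes_j\mathbb C^{k_j}$. For $q\ge1$, the upward, downward and diagonal blocks of the generator are $U$, $D$ and $-M$, where

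$$U=\mu_0p_0^{\sf T},\qquad D=\sum_{j=1}^N\mu_jp_j^{\sf T},\qquad M=\sum_{j=0}^N\operatorname{diag}\mu_j ,$$

and each term acts on its own tensor factor. Give factor $j$ the inner product $\langle v,w\rangle=\sum_i(p_{ji}/\mu_{ji})\bar v_iw_i$. Then $\langle v,\mu_jp_j^{\sf T}w\rangle=\overline{p_j^{\sf T}v}\;p_j^{\sf T}w$. In orthonormal coordinates, therefore, $U$, $D$ and $M$ are real, symmetric and positive semidefinite.

Let $G(s)$ be the matrix of discounted first-passage probabilities from level 1 to level 0. For $\operatorname{Re}s>0$ its spectral radius is less than one, and a first-step decomposition gives

$$UG^2-(s+M)G+D=0.\tag{2}$$

Let $B$ be the generator restricted to the finitely many non-empty states in which nobody waits. On these states, let $\iota$ be the initial distribution of the BP, $d$ the vector of rates into the empty state, and $J$ the matrix that embeds level 0. Another first-step decomposition gives, for large $s$,

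$$\phi(s)=\iota\,\bigl(s-B-JUG(s)J^{\sf T}\bigr)^{-1}d.\tag{3}$$

To invert (3) we must continue $G$ into the left half-plane.

### 3.1. Location of the Roots

Set

$$H(y)=yU+y^{-1}D-M,\qquad L(y)=y\,(H(y)-s),$$

and call the zeros of $\det L(y)$ *roots*. Any solution of (2) yields the factorization

$$L(y)=W(y)(y-G),\qquad W(y)=yU+UG-s-M.\tag{4}$$

The matrix $H(y)$ is self-adjoint for real $y\neq0$. Its extreme eigenvalues define the cut limits

$$x_-=-\inf_{y>0}\lambda_{\max}H(y),\qquad x_+=-\sup_{y<0}\lambda_{\min}H(y).\tag{5}$$

Since $H(1)$ is a generator and $H(-y)\le -M\le H(y)$ for $y>0$, we have $0\le x_-\le x_+<\infty$. Write $I=[-x_+,-x_-]$.

For a unit vector $v$, put $U_v=\langle v,Uv\rangle$, and define $D_v$ and $M_v$ likewise. If $y\ne0$ and $L(y)v=0$, then

$$yU_v+y^{-1}D_v=s+M_v,\qquad \bigl(U_v-|y|^{-2}D_v\bigr)\operatorname{Im}y=\operatorname{Im}s.\tag{6}$$

Take a real $s_0\notin I$. By (5) there are $\rho,\eta>0$ such that $\rho U_v+D_v/\rho\le|s_0+M_v|-\eta$ for every unit vector $v$. Let $|s-s_0|<\eta$. By (6), a non-zero root satisfies $|y|U_v+D_v/|y|>\rho U_v+D_v/\rho$, that is,

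$$(|y|-\rho)\Bigl(U_v-\frac{D_v}{\rho|y|}\Bigr)>0.\tag{7}$$

Thus no root lies on the circle $|y|=\rho$. This remains true when $U$ and $D$ are multiplied by any $c\in[0,1]$, and the case $c=0$ shows that exactly $n$ roots lie inside. If also $\operatorname{Im}s>0$, then (6) and (7) show that the non-zero roots inside the circle have $\operatorname{Im}y<0$, while those outside have $\operatorname{Im}y>0$.

Now let $s$ be any point with $\operatorname{Im}s>0$. In a basis adapted to $\operatorname{ran}D\oplus\ker D$, the columns of $L(y)$ belonging to $\ker D$ are divisible by $y$. After division, the matrix at $y=0$ is block triangular. Its diagonal blocks are $D|_{\operatorname{ran}D}$ and a compression of $-(s+M)$, both of which are invertible. The root $y=0$ therefore has multiplicity $\dim\ker D$. The same argument applied to $y^2L(1/y)$ shows that the degree of $\det L$ does not depend on $s$.

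The non-zero roots thus move continuously with $s$, and by (6) they are never real. We conclude that *exactly $n$ roots have $\operatorname{Im}y\le0$ whenever $\operatorname{Im}s>0$.*

### 3.2. Energy Identity

Fix $\operatorname{Im}s>0$, and consider the differential equation $L(i\,d/d\xi)F=0$, or

$$UF''+i(s+M)F'=DF.$$

By the Smith normal form [7], its solutions of the form (vector polynomial)$\,\times\,e^{-iy\xi}$ form a space whose dimension is the multiplicity of the root $y$. The solutions belonging to $\operatorname{Im}y\le0$ therefore span a space $\mathcal S$ of dimension $n$. Those belonging to $y=0$ are the constants in $\ker D$, and the others decay as $\xi\to\infty$.

Every solution satisfies

$$\frac{d}{d\xi}\bigl[\langle F,DF\rangle-\langle F',UF'\rangle\bigr]=2\operatorname{Re}\langle F',i(s+M)F'\rangle=-2\operatorname{Im}s\,\|F'\|^2.$$

For $F\in\mathcal S$, integration gives

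$$\langle F(0),DF(0)\rangle-\langle F'(0),UF'(0)\rangle=2\operatorname{Im}s\int_0^\infty\|F'\|^2\,d\xi.\tag{8}$$

If $F(0)=0$, then (8) forces $F'\equiv0$, and so $F\equiv0$. Hence $F\mapsto F(0)$ is an isomorphism of $\mathcal S$ onto $\mathbb C^n$, and we may define a matrix $\hat G(s)$ by $iF'(0)=\hat GF(0)$. Since $\mathcal S$ is invariant under translation, $F(\xi)=e^{-i\hat G\xi}F(0)$. Thus $\hat G$ solves (2), and its eigenvalues are roots with $\operatorname{Im}y\le0$. Moreover, (8) gives $\|U^{1/2}\hat Gv\|\le\|D^{1/2}v\|$, so that

$$\|U\hat G(s)\|\le\sqrt{\|U\|\,\|D\|}.\tag{9}$$

To study the dependence on $s$, let the contour $\gamma$ enclose precisely the roots with $\operatorname{Im}y\le0$, and put

$$\Gamma_l=\frac1{2\pi i}\oint_\gamma y^lL(y)^{-1}dy.$$

For each $v$, the function $\oint_\gamma e^{-iy\xi}L(y)^{-1}v\,dy$ belongs to $\mathcal S$. Hence $\hat G\Gamma_0=\Gamma_1$.

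If $\Gamma_0v=0$, this function vanishes identically, so $L(y)^{-1}v$ has no pole inside $\gamma$. Transposing (4) in orthonormal coordinates shows that $(y-\hat G^{\sf T})^{-1}v=W(y)^{\sf T}L(y)^{-1}v$ has none either. Its integral over $\gamma$ is $2\pi iv$, so $v=0$. Therefore

$$\hat G=\Gamma_1\Gamma_0^{-1}.\tag{10}$$

The contour can be held fixed locally, so $\hat G$ is analytic for $\operatorname{Im}s>0$. It is also an algebraic function of $s$, because each $\Gamma_l$ is a sum of residues of a rational function of $(y,s)$.

Near a real $s_0\notin I$ we may take $\gamma$ to be the circle $|y|=\rho$. Then (10) is meromorphic near $s_0$ and real on the real axis. By reflection, $\hat G$ is meromorphic on $\mathbb C\setminus I$, and by (9), $U\hat G$ is analytic there.

For $s_0>0$ we may choose $\rho=1$. If $s$ is near $s_0$ with $\operatorname{Im}s>0$, the eigenvalues of the first-passage matrix $G$ are roots inside the unit circle. Hence $e^{-iG\xi}v\in\mathcal S$ for every $v$, and $G=\hat G$. It follows from (3) that $\phi$ is algebraic and continues meromorphically to $\mathbb C\setminus I$.

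### 3.3. Explicit Modes

A *mode* at $s$ is a solution $(y,\theta_0,\dots,\theta_N)$, with $y\neq0$, of the scalar equations

$$\beta_0(\theta_0)=\frac1y,\qquad\beta_j(\theta_j)=y\quad(1\le j\le N),\qquad\sum_{j=0}^N\theta_j=s.\tag{11}$$

Its vector is

$$v=\bigotimes_{j=0}^N\Bigl(\frac{\mu_{ji}}{\mu_{ji}+\theta_j}\Bigr)_{i},$$

and substitution shows that $H(y)v=sv$. Call a mode *selected* if $\operatorname{Im}y<0$, or if $y$ is real and

$$\frac{ds}{dy}=\sum_{j=1}^N\frac1{\beta_j'(\theta_j)}-\frac1{y^2\beta_0'(\theta_0)}<0.$$

We claim that, for all but finitely many $s$ with $\operatorname{Im}s\ge0$, the selected vectors and a basis of $\ker D$ together form a basis of $\mathbb C^n$, and

$$G(s)v=yv\ \text{ for each selected mode},\qquad G(s)=0\ \text{ on }\ker D.\tag{12}$$

For real $s$, the symbol $G(s)$ means the limit from above.

Outside a finite set of values of $y$, the equation for $\theta_j$ has $k_j$ distinct solutions. The $n$ product vectors then diagonalize $H(y)$, with algebraic eigenvalues $\Lambda(y)=\sum_j\theta_j$. Discard the values taken by the $\Lambda$ at exceptional $y$ and at zeros of $\Lambda'$. Discard also the eigenvalues of the compressions of $-M$ to $\ker U$ and $\ker D$. This removes finitely many $s$.

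At any other $s$, the non-zero roots are analytic in $s$, and the multiplicity of each equals its number of modes. For $\operatorname{Im}s>0$, the functions $e^{-iy\xi}v$ of the selected modes and the constants in $\ker D$ then supply a basis of $\mathcal S$, which proves the claim.

For real $s$, a real root has real $\Lambda'(y)$, and it moves by $i\delta/\Lambda'(y)+O(\delta^2)$ when $s$ becomes $s+i\delta$. So the selected modes at $s$ are the limits of those above it. The determinant of the proposed basis is algebraic and not identically zero. It therefore vanishes at only finitely many real points, and the claim follows.

### 3.4. Cut and Pole Contributions

The generator is bounded, so $P(t)=(2\pi i)^{-1}\oint e^{st}\phi(s)\,ds$ over a large circle. Let $Z$ be the finite set of points near which $\phi$ is unbounded. At each $\zeta\in Z$, the function $\phi$ has a convergent Puiseux expansion, taken from the upper half-plane if $\zeta$ is real. For integers $l\ge1$, let $c_{\zeta l}$ be the coefficient of $(s-\zeta)^{-l}$, replaced by its real part if $\zeta$ is real. Define the polynomials

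$$\pi_\zeta(t)=\sum_{l\ge1}c_{\zeta l}\frac{t^{l-1}}{(l-1)!}$$

and the cut function

$$w(x)=-\frac1\pi\operatorname{Im}\Bigl[\iota\bigl(-x-B-JUG(-x)J^{\sf T}\bigr)^{-1}d\Bigr].\tag{13}$$

Shrink the contour onto the two sides of $I$ and onto circles of radius $\delta$ about the points of $Z$. The sides of $I$ give the integral of $w(x)e^{-xt}$, with the $\delta$-neighbourhoods of the points $-\zeta$ removed. A circle about $\zeta\notin I$ gives the residue $\pi_\zeta(t)e^{\zeta t}$.

A circle about $\zeta\in I$ gives $\pi^{-1}$ times the imaginary part of the integral over its upper half. Termwise integration yields $\pi_\zeta(t)e^{\zeta t}$ plus non-zero powers of $\delta$. The truncated cut integral therefore has an expansion in powers of $\delta$. Its constant term is the Hadamard finite part, written f.p., which is the ordinary integral whenever $w$ is integrable. We have proved the following.

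**Theorem 1.** *Consider the queue with hyperexponential laws (1), for any $N$, any rates and any assignment rule of the kind described above. Then*

$$P(t)=\sum_{\zeta\in Z}\pi_\zeta(t)e^{\zeta t}+\mathrm{f.p.}\!\int_{x_-}^{x_+}w(x)e^{-xt}\,dx.\tag{14}$$

*The limits are given by (5), and $w$ is given, apart from finitely many points, by (11)–(13). The set $Z\subset\mathbb C$ is finite, and its points outside $I$ are zeros of $\det(s-B-JUG(s)J^{\sf T})$.*

The same argument applied to $(1-\phi(s))/s$ gives the survival function, with cut function $w(x)/x$.

### 3.5. Special Case: Poisson Arrivals and Identical Servers

With arrival rate $\lambda$ and a common service transform $\beta$, we have $\theta_0=\lambda(y-1)$, and (5) becomes

$$x_-=\max_{\theta>-\mu_{\min}}\bigl[\lambda-\lambda\beta(\theta)-N\theta\bigr],\qquad x_+=\min_{\theta<-\mu_{\max}}\bigl[\lambda-\lambda\beta(\theta)-N\theta\bigr].$$

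For a single rate $\mu$ these equal $(\sqrt{N\mu}\mp\sqrt\lambda)^2$, the matrix $G$ is a scalar, and (14) is the spectral formula of [18].

For two rates $\mu_1,\mu_2$ with probabilities $p_1,p_2$, the solutions of $\beta(\theta)=y$ have sum and product

$$e_1=\frac{p_1\mu_1+p_2\mu_2}{y}-\mu_1-\mu_2,\qquad e_2=\mu_1\mu_2\Bigl(1-\frac1y\Bigr).$$

Each mode therefore satisfies

$$\bigl[2(s+\lambda-\lambda y)-Ne_1\bigr]^2=l^2(e_1^2-4e_2)$$

for some $l\in\{N,N-2,\dots\}$ with $l\ge0$. This is a quartic in $y$. The two-class cut function is thus expressible by radicals for every number of servers.

## 4. Scope of the Spectral Form

In this section arrivals are Poisson with rate $\lambda$ and the servers are identical.

### 4.1. Phase-Type Service

Let service be of phase type, with initial probability vector $\alpha$, subgenerator $T$ and exit vector $\tau=-T\mathbf 1$. Put $u(\theta)=(\theta-T)^{-1}\tau$, so that $\beta(\theta)=\alpha u(\theta)$. Assume that this law is not hyperexponential. We shall show that, for small $\lambda$, continuation around a loop in the upper half-plane changes $\phi$.

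We may send each arrival to the lowest-numbered idle server. Equations (2)–(4) then hold with

$$U=\lambda,\qquad D=(\tau\alpha)^{\oplus N},\qquad M=\lambda-T^{\oplus N},$$

where $\oplus$ denotes the Kronecker sum. The eigenvalues of $T+\tau\alpha/y$ are the solutions $\theta_i(y)$ of $\beta(\theta)=y$, possibly together with some constants. Hence

$$\det L(y)=y^n\prod_\Theta\bigl(\lambda(y-1)+\Theta(y)-s\bigr),$$

where $\Theta$ runs over the sums of ordered $N$-tuples of these eigenvalues. Call the sums $N\theta_i(y)$, and the roots they produce, *principal*. The principal roots are $y=\beta(\theta)$, where

$$K(\theta)\equiv N\theta+\lambda\beta(\theta)-\lambda=s.$$

A principal sum is not identically equal to the sum of any other tuple. Indeed, continuation permutes the $\theta_i$ transitively. Such an identity could therefore be continued to a small generic $y$ at which $\theta_i$ has maximal modulus among all the eigenvalues. Equality in the triangle inequality would then force every summand to be $\theta_i$.

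*A principal root branches off the real axis.* Let $\theta(s)\sim s/N$ be the large solution of $K(\theta)=s$. Suppose that it continues analytically to the whole upper half-plane for a sequence $\lambda\to0$.

It is never real there, so it is a Pick function, and the Herglotz representation gives $\operatorname{Im}\theta(s)\ge\operatorname{Im}s/N$. The equation $K(\theta)=s$ then gives $\operatorname{Im}\beta(\theta(s))\le0$. As $\lambda\to0$, we have $\theta(s)\to s/N$ for large $s$, and hence throughout the half-plane by normality. So $\operatorname{Im}\beta\le0$ in the upper half-plane. The poles of $\beta$ are then real and simple with positive residues, contrary to our assumption.

For every small $\lambda$, therefore, $\theta(s)$ reaches a branch point $s_*$ along a path in the upper half-plane. This point is a critical value of $K$.

*For all but finitely many $\lambda$, no non-principal root branches at $s_*$.* A non-principal root that is not identically zero solves $s=\lambda(y-1)+\Theta(y)$. It can branch only where $\lambda+\Theta'(y)=0$, or where $y$ is zero or a critical value of $\beta$. Apart from finitely many $\lambda$, its branch points are thus values of finitely many algebraic functions of the form

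$$\sigma(\lambda)=\lambda\,(y(\lambda)-1)+\Theta(y(\lambda)),\qquad\text{with}\qquad\sigma'(\lambda)=y(\lambda)-1.$$

The critical values of $K$ have the same form, with $\Theta$ principal and $y(\lambda)$ non-constant. Two such functions that agree at infinitely many $\lambda$ share a branch. On that branch their derivatives agree, so their functions $y(\lambda)$ agree, and then so do their sums $\Theta$ on an open set. This has been excluded. From now on, let $\lambda$ be small enough to avoid the exceptional values.

*The effect on $G$.* For large $s$, exactly $n$ roots lie in the unit disc, as one sees by scaling $U$ and $D$ to zero. By (4) they are the eigenvalues of $G$. The graph of $G$ is the corresponding spectral subspace of the companion matrix

$$\Omega:(v,v')\mapsto\bigl(v',\ \lambda^{-1}[(s+M)v'-Dv]\bigr).$$

In particular, $G$ is algebraic. Just one of these $n$ roots is principal, namely $y_0=\beta(\theta(s))$. The other solutions of $K(\theta)=s$ approach poles of $\beta$ and have $y\sim s/\lambda$. All principal roots are simple for large $s$, since $s$ is not a critical value of $K$ and a principal sum meets any other sum at only finitely many $y$.

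Starting from large real $s$, follow the path towards $s_*$, avoiding other singular points, circle $s_*$ once, and return. Mark continued quantities with a tilde. The eigenvalues of $\tilde G$ are those of $G$, except that $y_0$ is replaced by another principal root $y_1=\beta(\tilde\theta)\sim s/\lambda$.

The graphs of $G$ and $\tilde G$ are both invariant under $\Omega$, so both contain its spectral subspace for the remaining $n-1$ roots. Hence $\tilde G=G$ on the hyperplane $\mathcal W$ spanned by the generalized eigenvectors of $G$ for those roots. Also $Gv_0=y_0v_0$ and $\tilde Gv_1=y_1v_1$, where $v_0=u(\theta)^{\otimes N}$ and $v_1=u(\tilde\theta)^{\otimes N}$.

*The effect on $\phi$.* Let $R$ be the inverse matrix in (3), and put $f=Rd$. Write $J^{\sf T}\tilde f\in cv_1+\mathcal W$. Subtracting the linear equations for $f$ and $\tilde f$ gives

$$\tilde f-f=c\lambda\,RJ(y_1-G)v_1.\tag{15}$$

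Let $s$ be large and real. If $c=0$, then $J^{\sf T}f\in\mathcal W$. However, $G\ge0$ and $v_0>0$, so $y_0$ is the Perron root of $G$ and has a non-negative left eigenvector. This eigenvector annihilates $\mathcal W$, but not the positive vector $J^{\sf T}f$. Thus $c\neq0$.

At least $N-1$ arrivals are needed to fill the servers, and $G=O(1/s)$. Expansion of $R$ therefore gives

$$\iota RJ(y_1-G)=y_1\lambda^{N-1}s^{-N}\bigl[\alpha^{\otimes N}+O(1/s)\bigr].$$

This row vector lies in $\mathcal O^{\otimes N}$, where $\mathcal O=\operatorname{span}\{\alpha T^l:l\ge0\}$. To see this, note that the blocks of the generator map tensor powers of $\mathcal O$ into one another, and that $G$ is the limit of the iteration $G\mapsto(s+M)^{-1}(D+\lambda G^2)$ started at zero.

Since $\alpha T^lu(\theta)-\theta^l\beta(\theta)$ is a polynomial, each fixed element of $\mathcal O$ applied to $u(\tilde\theta)$ is $O(y_1)$. Applying $\iota$ to (15), we obtain

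$$\tilde\phi-\phi=c\,\lambda^Ns^{-N}y_1^{N+1}\bigl(1+O(1/s)\bigr)\neq0.$$

So $\phi$ has no meromorphic continuation to the upper half-plane. The Laplace transform of any expression of the form (14) does have one. Together with Theorem 1, this proves the following.

**Theorem 2.** *Fix $N\ge1$ and a phase-type service law. The BP density of the M/PH/$N$ queue is a finite sum of pole terms plus a real cut integral, as in (14), for every $\lambda>0$ if and only if the service law is hyperexponential. For any other phase-type law, $\phi$ has a non-real branch point for all sufficiently small $\lambda$.*

### 4.2. Loss of Positivity

Let $N\ge2$. Let a customer be slow, with rate $\mu_1$, with probability $\varepsilon$, and otherwise fast, with rate $\mu_2>N\mu_1$. In state $(j,l,q)$ there are $j$ slow and $l$ fast customers in service and $q$ waiting. Call the states $(N,0,q)$ *blocked*. They are the only states with total service rate $N\mu_1$. Surround the finitely many points $-(j\mu_1+l\mu_2)$ by disjoint closed discs, and let $\gamma$ bound the disc about $-N\mu_1$.

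For large $s$, the MGF is a sum over paths. The weight of a path is the product of its initial probability, its transition rates and a factor $(s+\lambda+j\mu_1+l\mu_2)^{-1}$ for each non-empty state visited. For small $\lambda$ these factors are bounded outside the concentric discs of half the radius.

A path that starts with $n_0$ customers and contains $i$ arrivals has at most $n_0+2i$ steps. Such paths have total absolute weight at most $\lambda^iC^{n_0+2i}$, uniformly for complex $|\varepsilon|\le1$. Here and below, $C$ denotes a constant independent of $\lambda$ and $\varepsilon$. For small $\lambda$, the path sum therefore continues $\phi$ to a neighbourhood of $\gamma$, analytically in $\varepsilon$. Define

$$z=\frac{s+\lambda+N\mu_1}{\lambda},\qquad m_h=\frac1{2\pi i}\oint_\gamma z^h\phi(s)\,ds.$$

If $P(t)=\int e^{-xt}\nu(dx)$ with $\nu\ge0$, then $\phi(s)=\int(s+x)^{-1}\nu(dx)$. The $m_h$ are then moments of a positive measure on the real line, so that

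$$m_{2h}^2\le m_{2h-2}\,m_{2h+2}.\tag{16}$$

Only paths that visit a blocked state contribute to $m_h$, and they contain at least $N$ slow customers. Thus $m_h=O(\varepsilon^N)$. A path with exactly $N$ slow customers enters the blocked states once, at some queue length $q'$, and leaves them at some $q\ge q'$. Hence

$$\lim_{\varepsilon\to0}\varepsilon^{-N}m_h=\sum_{q'\le q}\frac1{2\pi i}\oint z^{h-1-(q-q')}A_{q'}(s)\,O_q(s)\,dz.$$

Here $A_{q'}$ and $O_q$ are the total weights of the entering and leaving parts, with the factors $\varepsilon$ and $1-\varepsilon$ removed. They are analytic in the disc. The path count above gives $|A_{q'}|\le C(C\lambda)^{N-1+q'}$ and $|O_q|\le C^{q+1}$.

A term vanishes unless $e=q-q'-h\ge0$. For fixed $h$, Cauchy's estimate shows that it is then $O((C\lambda)^{N-1+q'+e})$. The leading term as $\lambda\to0$ has $q'=0$ and $q=h$, so for $h\ge1$,

$$\lim_{\lambda\to0}\lim_{\varepsilon\to0}\frac{m_h}{\lambda^{N-1}\varepsilon^N}=N\mu_1\,o_{N-1}(h-1)\prod_{j=1}^{N-1}\frac1{(j-N)\mu_1}.\tag{17}$$

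Here $o_j(q)$ is the weight, at $s=-N\mu_1$ and $\lambda=0$, of the paths from $(j,N-j,q)$ in which all waiting customers are fast. With $\vartheta=\mu_2/(\mu_2-\mu_1)$, it satisfies, for $j<N$,

$$o_j(q)=\vartheta\,o_j(q-1)+\frac{j\mu_1\,o_{j-1}(q-1)}{(N-j)(\mu_2-\mu_1)},\qquad o_0(0)=\prod_{l=1}^N\frac{l\mu_2}{l\mu_2-N\mu_1}>0.$$

By induction, $\vartheta^{-q}o_j(q)$ is a polynomial in $q$ of degree exactly $j$. So (17) is $\vartheta^h$ times a polynomial of degree $N-1\ge1$. The modulus of such a polynomial is eventually strictly log-concave. The limit (17) therefore strictly violates (16) for some fixed large $h$, and we obtain the following.

**Theorem 3.** *For every $N\ge2$ and $\mu_2>N\mu_1$, the BP of this two-class queue is not a mixture of exponentials, provided that $\lambda$ is sufficiently small and $0<\varepsilon<\varepsilon_0(\lambda)$.*

## 5. Algebraic Approach

We now take exponential servers with arbitrary rates, and choose the time unit so that these rates sum to one. An arrival is assigned to an idle server by any randomized rule depending on the set of busy servers. Arrivals are renewal, with inter-arrival time $\mathcal A$ and

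$$a(u)=\mathbb E\,e^{-u\mathcal A}=\frac{a_1(u)}{a_0(u)},$$

where $a_0,a_1$ are coprime polynomials and $\deg a_1<\deg a_0=m$.

The non-empty states in which nobody waits are the $b=2^N-1$ possible sets of busy servers. For identical servers we record only their number, so that $b=N$. Let $*$ be the state with all servers busy, and $e_*$ its unit vector. On these states, let $S$ be the generator of departures alone and $d$ the vector of rates into the empty state. Let $\Pi$ be the transition matrix at an arrival, with row $*$ equal to zero.

Fix $s>0$. Let the row vector $\nu$ give the expected discounted number of arrival epochs in the BP, including the first, that leave the system in each of these states. Let $\nu_q$ be the same quantity for $N+q$ customers, so that $\nu_0=\nu_*$.

We use the classical argument for a geometric tail [10]. Consider an epoch that leaves $N+q+1$ customers. The last earlier epoch that left at most $N+q$ left exactly $N+q$. Between the two, all servers are busy and departures occur at rate one. Hence $\nu_{q+1}=\omega\nu_q$, with $\omega$ independent of $q$. Since $\nu_0>0$ and $\sum_q\nu_q\le1/(1-a(s))$, we have $\omega<1$. Conditioning on the previous epoch gives

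$$\omega\nu_0=\sum_{q\ge0}\nu_0\,\omega^q\,\mathbb E\Bigl[e^{-(s+1)\mathcal A}\frac{\mathcal A^q}{q!}\Bigr]=\nu_0\,a(s+1-\omega).$$

Both $\omega$ and $s$ are therefore rational functions of $u=s+1-\omega>0$:

$$\omega=a(u),\qquad s=\kappa(u)\equiv u-1+a(u).$$

Let the measure formed by $\nu$ and the $\nu_q$ evolve for a time $x$ under departures alone. Its mass at $N+q$ customers becomes $\nu_0\omega^qe^{-(1-\omega)x}$. The flow into $*$ is thus $\omega$ times the mass at $*$. After discounting, the restriction of the measure to the $b$ states is $\nu e^{-xV}$, where

$$V=V(u)=\kappa(u)-S-a(u)\,e_*e_*^{\sf T}.$$

This matrix is triangular with positive diagonal. It follows that

$$\nu=\iota+\nu\,a(V)\Pi,\qquad\phi=\int_0^\infty\mathbb P(\mathcal A>x)\,\nu e^{-xV}d\;dx=\nu V^{-1}\bigl(1-a(V)\bigr)d.$$

As $s\to\infty$, $a(V)\to0$, so the first equation can be solved for $\nu$. Introduce the polynomial $a_2(u)=(a_0(u)-a_1(u))/u$. For large $s$,

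$$\phi(s)=\Phi(u)\equiv\iota\,\bigl[a_0(V)-a_1(V)\Pi\bigr]^{-1}a_2(V)\,d.\tag{18}$$

The entries of $a_0(u)V(u)$ are polynomials of degree at most $m+1$. Hence

$$C(u)=\det\Bigl(a_0(u)^m\bigl[a_0(V)-a_1(V)\Pi\bigr]\Bigr)\tag{19}$$

is a non-zero polynomial of degree at most $m(m+1)b$, and it is a denominator for $\Phi$. It takes the place of the cut polynomial of [18].

## 6. Complex-Pole Method

Let $X_t$ equal $t$ minus a compound Poisson process with unit rate and jumps distributed as $\mathcal A$. Then $\mathbb E\,e^{uX_t}=e^{t\kappa(u)}$. For complex $z$, define

$$\mathcal Q_l(z,t)=\frac1{l!}\,\mathbb E\bigl[X_t^le^{zX_t};X_t>0\bigr]=\frac{e^{-t}}{l!}\sum_{i\ge0}\frac{t^i}{i!}\int_{[0,t)}(t-x)^le^{z(t-x)}F_{\mathcal A}^{*i}(dx),\tag{20}$$

where $F_{\mathcal A}$ is the inter-arrival distribution. Note that $\mathcal Q_l=\partial_z^l\mathcal Q_0/l!$.

For Poisson arrivals of rate $r$, this is the Marcum function $Q$, since

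$$\mathcal Q_0(z,t)=e^{t\kappa(z)}\,Q\Bigl(\sqrt{2(r+z)t},\ \sqrt{2rt/(r+z)}\Bigr).$$

For $z>-r$ this follows by exponential tilting, because $Q(\sqrt{2x},\sqrt{2y})$ is the probability that a Poisson variable of mean $x$ is at least as large as an independent one of mean $y$. It extends to other $z$ by continuation. At $z=-r$, (20) gives the Bessel functions $e^{-(1+r)t}r^{-l/2}I_l(2\sqrt r\,t)$.

We need one standard result [13, Corollary 8.9]. For a spectrally negative Lévy process with Laplace exponent $\kappa$, and for $s>0$,

$$\int_0^\infty e^{-st}\,\mathbb P(X_t\in dx)\,dt=\frac{e^{-ux}}{\kappa'(u)}\,dx\qquad(x>0),$$

where $u$ is the positive solution of $\kappa(u)=s$. For large $s$, the Laplace transform of $\mathcal Q_l(z,\cdot)$ is therefore $(u-z)^{-l-1}/\kappa'(u)$.

The rational function $\kappa'\Phi$ vanishes at infinity, and its denominator divides $a_0^2C$. Write its partial fraction expansion as

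$$\kappa'(u)\Phi(u)=\sum_{z,l}\frac{c_{zl}}{(u-z)^{l+1}}.\tag{21}$$

Division by $\kappa'(u)$ and uniqueness of Laplace transforms give the final result.

**Theorem 4.** *Consider $N$ exponential servers whose rates sum to one, assigned as in Section 5, and renewal arrivals whose inter-arrival density has a rational Laplace transform of degree $m$. At every traffic intensity,*

$$P(t)=\sum_{z,l}c_{zl}\,\mathcal Q_l(z,t).\tag{22}$$

*The points $z$ are roots of $a_0^2C$, with $C$ given by (19), and the coefficients are given by (18) and (21). There are at most $m(m+1)b+2m$ terms, where $b=N$ for identical servers and $b=2^N-1$ in general.*

Formula (22) contains the pole and cut contributions together, and it allows repeated roots. As a check, the M/M/1 queue has $\kappa'\Phi=(u+r)^{-1}-r(u+r)^{-3}$. Then (22) gives the classical density $e^{-(1+r)t}\bigl[I_0(2\sqrt r\,t)-I_2(2\sqrt r\,t)\bigr]$.

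## 7. Conclusions

The real cut of the M/M/$N$ busy period does not depend on reversibility. It persists for hyperexponential arrivals and service because the three blocks of the generator are separately symmetric. Among M/PH/$N$ queues, no other service law has this property at all traffic intensities. Positivity of the spectral weights can already fail with two service rates and two servers. For exponential servers, a finite Marcum-type sum holds for every inter-arrival density with rational transform.

We have not shown that the poles in (14) are real, nor studied the numerical stability of the formulas. Priorities between classes with different service rates lie outside the models treated here.
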